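\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lvl}{lvl}
\DeclareMathOperator{\Sg}{Sg}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\nd}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\title{From Near Unanimity to Majority in Oriented Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that every orientation of a finite tree that has a near-unanimity polymorphism, of any arity, has a majority polymorphism. We also prove that if the polymorphisms of an orientation of a finite tree contain a Hagemann-Mitschke chain, of any length, then it has a majority polymorphism and its constraint satisfaction problem (CSP) is solved by arc consistency. Both statements fail for general digraphs. Together with known results they show that for orientations of finite trees a J\'onsson chain implies a majority polymorphism, and that the CSP of every such digraph is in L or NL-hard. They also explain two coincidences in the computer classification of small trees by Bodirsky, Bul\'in, Starke, and Wernthaler. The proofs use auxiliary trees, associated with intervals of levels, on which the idempotent polymorphisms act without increasing distances.
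\end{abstract}

\section{Introduction}

The \emph{constraint satisfaction problem} $\Csp(\HH)$ of a finite digraph $\HH$ asks whether an input digraph has a homomorphism to $\HH$. Its complexity is governed by the \emph{polymorphisms} of $\HH$, i.e., the homomorphisms from powers of $\HH$ to $\HH$. For instance, a near-unanimity polymorphism of arity $k+1$ allows us to construct solutions greedily after enforcing consistency on sets of $k$ vertices~\cite{FV}. The best case is that of a ternary near-unanimity polymorphism, called a \emph{majority} polymorphism. In general the least arity can be doubly exponential in the size of a relational structure~\cite{BD}, and it is unbounded already for digraphs~\cite{BDJN}.

In this article, a \emph{tree} is an orientation of a finite undirected tree. Bodirsky, Bul\'in, Starke, and Wernthaler~\cite{BBSW} generated all core trees with at most 20 vertices and tested them for the standard polymorphism conditions. They also drew a taxonomy of these conditions for trees~\cite[Figure~2]{BBSW}. In it, majority and near-unanimity polymorphisms form separate classes. Hagemann-Mitschke chains, whose absence makes the CSP of a core NL-hard, are not related to either class, nor to solvability by arc consistency.

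Their data contain two coincidences that this taxonomy does not predict. The smallest tree without a majority polymorphism has no J\'onsson chain of length 1000 either. Moreover, each tree for which they found a Hagemann-Mitschke chain has a majority polymorphism. This leads to the following question: \emph{is there any tree that has a near-unanimity polymorphism, or a Hagemann-Mitschke chain, but no majority polymorphism?} We show that there is none.

\subsection{Earlier Collapses}

Kazda~\cite{KazdaM} proved that a digraph with a Maltsev polymorphism, i.e., with a Hagemann-Mitschke chain of length one, has a majority polymorphism. This does not extend to arbitrary lengths. Bul\'in, Deli\'c, Jackson, and Niven~\cite{BDJN} translate finite structures into digraphs in a way that preserves and reflects near-unanimity polymorphisms of each arity and Hagemann-Mitschke chains of each length at least three, and this translation can be applied to linear equations.

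More is known for polymorphisms that are \emph{conservative}, i.e., preserve all sets of vertices. An undirected graph with a conservative near-unanimity polymorphism has a conservative majority polymorphism~\cite{BFHHM}. Egri~\cite{Egri} described the trees with a conservative Hagemann-Mitschke chain and showed that they have such a chain of length three. These proofs rest on forbidden induced subgraphs, which are not available for arbitrary polymorphisms.

Arbitrary polymorphisms have been analysed for \emph{special} triads, polyads, and trees~\cite{BKMN,BB,Bulin}. A special tree is built from a tree of height one, on which its idempotent polymorphisms act. We take two ideas from this work: the synchronisation of paths that gives the action, and Bul\'in's use of absorption~\cite{BK} to confine certain subuniverses to a sphere in that tree~\cite{Bulin}. A general tree has no single underlying tree of height one. We use one for every interval of levels, and much of the work lies in passing from one interval to another.

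\subsection{Contributions}

We prove the following for every tree $\T$; it need not be a core.
\begin{enumerate}
\item If $\T$ has a near-unanimity polymorphism, then it has a majority polymorphism (Theorem~\ref{thm:nu}).
\item If the polymorphisms of $\T$ contain a Hagemann-Mitschke chain, then $\T$ has a majority polymorphism and $\Csp(\T)$ is solved by arc consistency (Theorem~\ref{thm:hm}).
\end{enumerate}
Neither proof uses a computer. Combining them with published results we obtain the following.
\begin{enumerate}[resume]
\item A tree has a J\'onsson chain of polymorphisms if and only if it has a majority polymorphism (Corollary~\ref{cor:jonsson}). Hence the 16-vertex tree that was found in~\cite{BBSW} to have no majority polymorphism has no J\'onsson chain of any length. This was left undecided there.
\item The CSP of every tree is in L or NL-hard, and for core trees the dividing line is the existence of a Hagemann-Mitschke chain (Corollary~\ref{cor:L}).
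\end{enumerate}

\subsection{Outline of the Article}

Section~\ref{sect:prelims} fixes terminology. Section~\ref{sect:coarse} introduces the auxiliary trees. In Section~\ref{sect:views} we study how a family of homomorphisms moves through them. The two theorems are proved in Sections~\ref{sect:nu} and~\ref{sect:hm}, which are independent of each other. Consequences can be found in Section~\ref{sect:cons} and open problems in Section~\ref{sect:open}.

\section{Trees, Levels, Polymorphisms}
\label{sect:prelims}

All digraphs are finite, and $G$ denotes the vertex set of $\G$. Walks and paths may use edges in either direction. A \emph{level function} on $\G$ is a map $\lvl\colon G\to\mathbb Z$ with $\lvl(v)=\lvl(u)+1$ for all edges $(u,v)$. The \emph{range} of a connected subgraph is the interval between its lowest and its highest level.

We fix a tree $\T$ with a level function. Our results are trivial for the one-vertex tree, so we assume that $\T$ has an edge. We write $\T[i,j]$ for the subgraph induced on the levels $i,\dots,j$. If $\G$ is connected and a homomorphism $\G\to\T$ preserves the level of one vertex, then it preserves all levels.

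The power $\T^n$ has vertex set $T^n$, and two tuples form an edge if they do so in every coordinate. A \emph{polymorphism} is a homomorphism $f\colon\T^n\to\T$. It is \emph{idempotent} if $f(x,\dots,x)\approx x$.

\begin{definition}
An operation $f$ of arity at least three is a \emph{near-unanimity operation} if
\[f(y,x,\dots,x)\approx f(x,y,x,\dots,x)\approx\dots\approx f(x,\dots,x,y)\approx x.\]
A \emph{Hagemann-Mitschke chain} is a sequence of ternary operations $p_1,\dots,p_n$ with
\[x\approx p_1(x,y,y),\qquad p_\ell(x,x,y)\approx p_{\ell+1}(x,y,y)\ \text{ for }\ell<n,\qquad p_n(x,x,y)\approx y.\]
\end{definition}

All these operations are idempotent. For a finite set $X$, a subset of $T^X$ is a \emph{subuniverse} if it is closed under the coordinatewise application of all idempotent polymorphisms. We write $\Sg(S)$ for the subuniverse generated by $S$. By idempotence, $\Sg(S\times S)=\Sg(S)\times\Sg(S)$. A binary relation on a subuniverse is \emph{compatible} if it is itself a subuniverse. Every set that is defined from the edge relation, singletons, and subuniverses by conjunction and existential quantification is a subuniverse. In particular, the homomorphisms from $\G$ to $\T$ form a subuniverse of $T^G$.

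The following is a form of a well-known lemma of H\"aggkvist, Hell, Miller, and Neumann-Lara.

\begin{lemma}\label{lem:sync}
Let $i\le j$, let $x\in T^n$ have all entries on level $i$, and let $y\in T^n$ have all entries on level $j$. If each $x_\ell$ is joined to $y_\ell$ by a walk in $\T[i,j]$, then $x$ is joined to $y$ by a walk in $\T[i,j]^n$. If the inner vertices of the given walks avoid the levels $i$ and $j$, then the new walk can be chosen with the same property.
\end{lemma}
\begin{proof}
The case $i=j$ is trivial. An oriented path is \emph{minimal} if its first vertex is its only lowest vertex and its last vertex is its only highest vertex. For finitely many minimal paths of equal height, there is a minimal path of that height which maps homomorphically onto each of them (\cite{HHMN}; see~\cite[Lemma~3.2]{Bulin}). Walks are images of oriented paths, so this gives the second statement. For the first, make the paths minimal by adding a new edge at both ends, and delete the two end edges from the resulting path.
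\end{proof}

\section{Coarse Trees}
\label{sect:coarse}

We regard trees also as metric spaces in which every edge is a segment of length one, and we extend $\lvl$ linearly to the edges of $\T$. The \emph{branches} at a point are the components that remain when the point is removed.

Let $i<j$ be levels of $\T$. A \emph{low node} is a component of the set of points of level less than $j$. A \emph{high node} is a component of the set of points of level greater than $i$. The \emph{coarse tree} $\HH_{ij}$ is the undirected bipartite graph in which a low node and a high node are adjacent if they intersect. It is connected, because the nodes form an open cover of $\T$. As an intersection graph of subtrees of a tree it has no induced cycle of length four or more. So it is indeed a tree.

Let $C$ be a component of $\T[i,j]$ with range $[i,j]$. Let $C^-$ and $C^+$ be its sets of vertices on level $i$ and on level $j$, respectively. Each $x\in C^-\cup C^+$ lies in exactly one node, which we denote by $\nd x$.

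\begin{lemma}\label{lem:action}
Let $P,Q\in\{C^-,C^+\}$, let $N$ be a node of $\HH_{ij}$, and let $m\ge0$ be an integer. Then the following sets are subuniverses:
\[P,\qquad\{(x,y)\in P\times Q\mid\dist(\nd x,\nd y)\le m\},\qquad\{x\in P\mid\dist(\nd x,N)\le m\}.\]
\end{lemma}
\begin{proof}
Let $f$ be an $n$-ary idempotent polymorphism, $x\in(C^-)^n$, and $y\in C^+$. By Lemma~\ref{lem:sync}, $x$ is connected to $(y,\dots,y)$ in $\T[i,j]^n$. Applying $f$ shows that $f(x)\in C^-$. The argument for $C^+$ is symmetric.

Next let $x,x'\in(C^-)^n$ with $\nd{x_\ell}=\nd{x'_\ell}$ for all $\ell$. The path from $x_\ell$ to $x'_\ell$ lies in $C$ and in a low node, hence in $\T[i,j-1]$. The component of $\T[i,j-1]$ containing it has a vertex $z_\ell$ on level $j-1$, since $C$ reaches level $j$. By Lemma~\ref{lem:sync}, both $x$ and $x'$ are connected to $z$ in $\T[i,j-1]^n$, so $\nd{f(x)}=\nd{f(x')}$. Thus, lying in the same node is a compatible relation on $C^-$, and likewise on $C^+$.

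Let $S$ consist of the pairs in $C^-\times C^+$ that are joined by a walk whose inner vertices lie strictly between the levels $i$ and $j$. By Lemma~\ref{lem:sync}, $S$ is a subuniverse. If $(x,y)\in S$, then $\nd x$ and $\nd y$ are adjacent. Conversely, let $x\in C^-$ and $y\in C^+$ lie in adjacent nodes. The path from $x$ to $y$ is covered by an initial segment in $\nd x$ and a final segment in $\nd y$. So its last vertex $x'$ on level $i$ precedes its first vertex $y'$ on level $j$, and we have $(x',y')\in S$, $\nd{x'}=\nd x$, and $\nd{y'}=\nd y$. Hence the pairs in $C^-\times C^+$ with adjacent nodes form a subuniverse.

The nodes $\nd x$ with $x\in C^-\cup C^+$ form a subtree $\HH_C$ of $\HH_{ij}$. Indeed, the vertices from $C^-\cup C^+$ cut any path between two of them into pieces whose ends lie in equal or adjacent nodes. Two nodes of $\HH_C$ have distance at most $m$ if and only if they are joined in $\HH_C$ by a walk of length $m$ or $m-1$, whichever has the right parity. This shows that the second set is a subuniverse. For the third, replace $N$ by the closest node of $\HH_C$ and decrease $m$ accordingly.
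\end{proof}

\begin{corollary}\label{cor:levels}
Let $\G$ be connected with range $[i,j]$, and let $f_1,\dots,f_k\colon\G\to\T$ be level-preserving homomorphisms with images in $C$. Then all elements of $\Sg(f_1,\dots,f_k)$ have these properties.
\end{corollary}
\begin{proof}
They are homomorphisms that map a lowest vertex of $\G$ into $C^-$.
\end{proof}

\section{Families of Homomorphisms}
\label{sect:views}

In this section, $\G$ is a digraph with a level function, and $A\subseteq T^G$ is a nonempty subuniverse that consists of level-preserving homomorphisms. We write $A(v)=\{t(v)\mid t\in A\}$ and call $v$ \emph{free} if $|A(v)|\ge2$. A \emph{region} is a component of the subgraph induced on the free vertices. A region $\Omega$ with range $[i,j]$ is \emph{tight} if all the images $t(\Omega)$, for $t\in A$, lie in one component of $\T[i,j]$.

\subsection{Crossings and Views}

\begin{definition}
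A \emph{crossing} of \emph{scale} $[i,j]$, where $i<j$, is a walk in $\G$ between a vertex $u$ on level $i$ and a vertex $v$ on level $j$, with all inner vertices strictly between these levels, such that $A(u)$ lies in one component of $\T[i,j]$. Its two \emph{views} are the following maps from $A$ to $\HH_{ij}$: the \emph{low view} $t\mapsto\nd{t(u)}$, \emph{located} at $u$, and the \emph{high view} $t\mapsto\nd{t(v)}$, located at $v$.
\end{definition}

If $C$ is the component in this definition, then $A(u)\subseteq C^-$ and $A(v)\subseteq C^+$, so Lemma~\ref{lem:action} applies. The two views send each $t\in A$ to adjacent nodes.

Low nodes do not depend on $i$, although their distances do. A \emph{low state} consists of a level $j$ and a map from $A$ to the components of $\{\lvl<j\}$. The \emph{state} of a low view is obtained by forgetting $i$. High states are defined symmetrically, and are considered different from low states. From now on we treat only one of two cases that are symmetric in this way. Two views with the same state and the same scale are the same map into the same coarse tree. If only the states agree, then one scale contains the other, and we call the view with the larger scale \emph{wider}.

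\subsection{Windmills}

\begin{definition}
A \emph{windmill} is a compatible relation $\tau$ on $A$ of the following form. The set $A$ is the disjoint union of a possibly empty \emph{hub} and at least two nonempty \emph{blades}, and two elements are related by $\tau$ unless they lie in different blades.
\end{definition}

Let $\varphi$ be a non-constant map from $A$ to the points of a tree, and let $2\rho$ be the diameter of its image. We call $\rho$ the \emph{radius} of $\varphi$. All paths of length $2\rho$ between image points have the same midpoint $o$, the \emph{center} of $\varphi$, and all image points are within distance $\rho$ of $o$. The relation $\dist(\varphi(t),\varphi(t'))<2\rho$ has the form of a windmill. Its hub consists of the $t$ with $\dist(\varphi(t),o)<\rho$, and the other elements are grouped into blades according to the branches at $o$.

If $\varphi$ is a non-constant view, then this relation is compatible by Lemma~\ref{lem:action}, and we speak of the windmill, the hub, and the blades of the view. Since the values of a view have even distances, $\rho$ is an integer, $o$ is a node, and the hub is mapped to nodes within distance $\rho-2$ of $o$. A view of radius one is called a \emph{star}. Its hub is empty and its blades are its fibers.

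A crossing with non-constant views $w,w'$ has a windmill, too. Let $\varphi(t)$ be the midpoint of the edge between $w(t)$ and $w'(t)$. If $\varphi(t)$ and $\varphi(t')$ have distance $d\ge1$, then the four distances between the ends of the two edges are $d-1,d,d,d+1$. So for an integer $m\ge0$ the condition $\dist(\varphi(t),\varphi(t'))\le m$ is equivalent to
\begin{align*}
\dist(w(t),w(t'))\le m\ &\text{ and }\ \dist(w'(t),w'(t'))\le m&&\text{if $m$ is even,}\\
\dist(w(t),w'(t'))\le m\ &\text{ and }\ \dist(w'(t),w(t'))\le m&&\text{if $m$ is odd.}
\end{align*}
It is therefore compatible by Lemma~\ref{lem:action}.

We call a crossing with non-constant views \emph{rigid} if the two views have empty hubs and the same center. They then have the same blades, and their radii differ by one. The view of smaller radius arises from the other by moving every value one step towards the center.

\begin{lemma}\label{lem:wider}
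Let $w,w'$ be non-constant views with the same state, where $w'$ is wider. Then $w'$ is a star. In particular, the hub and the blades of $w$ are unions of blades of $w'$.
\end{lemma}
\begin{proof}
Let the views be low, with scales $[i,j]$ and $[i',j]$ where $i'<i$, and let $w$ be located at $u$. The component of $\T[i,j]$ containing $A(u)$ lies in one high node of $\HH_{i'j}$. This node is adjacent to all values of $w'$, because $t(u)\in w(t)=w'(t)$.
\end{proof}

\subsection{Trails}

\begin{definition}
A \emph{trail} is a sequence $a_1,d_1,\dots,a_m,d_m$ of non-constant views such that $a_\ell$ and $d_\ell$ have the same state, these $m$ states are pairwise distinct, and for $\ell<m$ the views $d_\ell$ and $a_{\ell+1}$ are the two views of a crossing $r_\ell$. We call $a_\ell$ an \emph{arrival} and $d_\ell$ a \emph{departure}.
\end{definition}

The reverse of a trail is a trail, with arrivals and departures exchanged.

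\begin{lemma}\label{lem:trail}
Let $\Omega$ be a region.
\begin{enumerate}
\item Any two non-constant views located in $\Omega$ are the first and the last member of a trail.
\item If $\Omega$ is tight and $v\in\Omega$, then there is a non-constant view $w$ located in $\Omega$ such that $t(v)\in w(t)$ for all $t\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in\Omega$ let $K_v$ be the smallest subtree of $\T$ containing $A(v)$, and let $[i(v),j(v)]$ be its range. If $\lvl(v)<j(v)$, then the \emph{low state of $v$} consists of $j(v)$ and the map that sends $t$ to the component of $\{\lvl<j(v)\}$ containing $t(v)$. This map is not constant. If $\lvl(v)>i(v)$, the \emph{high state of $v$} is defined symmetrically. Since $i(v)<j(v)$, at least one of the two exists, and we call $v$ \emph{extremal} if only one does. If a non-constant view of scale $[i,j]$ is located at $v$, then $K_v$ has range $[i,j]$. So $v$ is extremal and has the state of the view.

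For adjacent $u,v\in\Omega$ the vertex sets $K_u\cup A(v)$ and $K_v\cup A(u)$ are connected, and hence contain each other. Thus $\max(j(u),\lvl(v))=\max(j(v),\lvl(u))$. This implies the following, and the symmetric statement for high states.
\begin{itemize}
\item[(P)] Let $\lvl(v)<j(v)=j$, and follow a walk in $\Omega$ from $v$. As long as it stays below level $j$, its vertices have the low state of $v$. Its first vertex $v'$ on level $j$, if any, satisfies $j(v')=j$ and hence is extremal.
\end{itemize}
We deduce a second statement, which again has a symmetric version.
\begin{itemize}
\item[(Q)] Let $u$ be extremal with a low state, and let $W$ be a walk in $\Omega$ from $u$ that ends at its first vertex $u'$ on level $j(u)$. Then a final segment of $W$ is a crossing whose views have the states of $u$ and $u'$.
\end{itemize}
Indeed, $u'$ has a high state and $u$ has none. By (P), applied to $W$ backwards, $W$ must visit level $i(u')$. The segment from its last such visit to $u'$ is a crossing of scale $[i(u'),j(u')]$, because $K_{u'}$ has this range. Its views have the stated states by (P).

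To prove 1., follow a walk in $\Omega$ from the location of the first view to the location of the second, and apply (Q) as often as possible. By (P), the last extremal vertex reached in this way has the state of the second view. So the two states are joined by a sequence of crossings with non-constant views. Removing the parts between repeated states yields a trail.

To prove 2., note that by tightness $i(v)$ and $j(v)$ belong to the range of $\Omega$. Take a walk in $\Omega$ from $v$ that stops as soon as it has visited both levels. By symmetry we may assume that it stops on level $j(v)$. By (P), its first vertex $u$ on level $i(v)$ is extremal and has the low state of $v$. Now (Q) gives a view with this state.
\end{proof}

An interval of consecutive members of a trail is \emph{calm} if all its views have empty hubs and $r_\ell$ is rigid whenever $d_\ell$ and $a_{\ell+1}$ both belong to it. The blades of each of its views form a partition of $A$, so we may say that one view \emph{refines} another.

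\begin{lemma}\label{lem:calm}
Consider a calm interval of a trail.
\begin{enumerate}
\item If it begins with a departure that is a star, then all its views refine this star, and none of its arrivals is a star.
\item It has a \emph{coarsest} view, i.e., one that is refined by all its views.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1.\ we show by induction that $a_{\ell+1}$ has a larger radius than $d_\ell$ whenever both belong to the interval. This is clear if $d_\ell$ is a star. Otherwise $d_{\ell-1}$ belongs to the interval, and by induction $a_\ell$ has a larger radius than $d_{\ell-1}$. So neither $a_\ell$ nor $d_\ell$ is a star, and by Lemma~\ref{lem:wider} they are the same map into the same coarse tree. If $a_{\ell+1}$ had a smaller radius than $d_\ell$, then both $d_{\ell-1}$ and $a_{\ell+1}$ would arise from this map by one step towards its center. They would have the same state, which is impossible in a trail. Hence no arrival in the interval is a star. By Lemma~\ref{lem:wider}, every departure after the first refines the preceding arrival. Rigid crossings do not change the partition, so 1.\ follows.

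For 2.\ note that if $d_\ell$ is not a star, then $a_\ell$ refines $d_\ell$, by Lemma~\ref{lem:wider}. So the partitions can only become coarser until we reach the first departure that is a star. This star refines the preceding arrival, if that belongs to the interval, and by 1.\ it is refined by all later views.
\end{proof}

\section{Near-Unanimity Polymorphisms}
\label{sect:nu}

\begin{theorem}\label{thm:nu}
Every tree with a near-unanimity polymorphism has a majority polymorphism.
\end{theorem}

Let $k\ge3$ and let $h$ be a near-unanimity polymorphism of $\T$ of arity $k+1$. It suffices to find one of arity $k$. If there is none, we obtain a minimal obstruction that consists of $k$ sets of homomorphisms. One view will group together all of these sets except the first, and another view all except the second. We then show that no trail can lead from the one to the other.

\subsection{A Minimal Obstruction}

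Let $f_1,\dots,f_k\colon\G\to\T$ be homomorphisms. A \emph{solution} for them is a homomorphism $t\colon\G\to\T$ such that $t(v)\in\Sg(f_1(v),\dots,f_k(v))$ for all $v$, and $t(v)=c$ whenever at least $k-1$ of the values $f_i(v)$ equal $c$. A solution for the projections $\T^k\to\T$ is a near-unanimity polymorphism of arity $k$. Suppose for contradiction that some $\G,f_1,\dots,f_k$ have no solution. Choose them so that $|G|$ is minimal and, subject to this, $A=\Sg(f_1,\dots,f_k)$ has minimal size.

Clearly, $\G$ is connected. There is no vertex $v$ at which all $f_i$ take the same value $c$. Otherwise a solution on $\G-v$ would extend by $t(v)=c$, because the in-neighbors and the out-neighbors of $c$ form subuniverses.

Let $V_i$ be the set of vertices $v$ at which all $f_j$ with $j\ne i$ take a common value, denoted by $c_v$. The sets $V_i$ are pairwise disjoint. For $I\subseteq\{1,\dots,k\}$ put
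\[F_I=\{t\in A\mid t(v)=c_v\text{ for all }j\notin I\text{ and }v\in V_j\},\]
and write $F_i=F_{\{i\}}$ and $F=F_1\cup\dots\cup F_k$. Then $f_i\in F_i$, and $F_\emptyset$ is empty because there is no solution. Hence the $F_i$ are pairwise disjoint and the $V_i$ are nonempty. A \emph{transversal} is a tuple in $F_1\times\dots\times F_k$. A solution for a transversal would be a solution for $f_1,\dots,f_k$. So by minimality every transversal generates $A$.

Give $\G$ the level function $\lvl\circ f_3$. Every $f_i$ agrees with $f_3$ on $V_1$ or on $V_2$. Hence all $f_i$ preserve levels, and their images lie in one component of the subgraph of $\T$ induced on the range of $\G$. By Corollary~\ref{cor:levels} we are in the setting of Section~\ref{sect:views}, and $\G$ is a tight region.

The near-unanimity identities have two immediate consequences.
\begin{itemize}
\item[(N1)] If all but one of the arguments of $h$ lie in $F_I$ and the remaining one lies in $A$, then the value lies in $F_I$.
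\item[(N2)] If $h$ is applied, in any order, to two elements of $F_i$ and one element of $F_{\{i,j\}}$ for each $j\ne i$, then the value lies in $F_i$.
\end{itemize}
For a transversal $(g_1,\dots,g_k)$ we will use the elements
\begin{equation}\label{eq:peq}
\begin{aligned}
p&=h(g_1,g_1,g_2,g_3,g_4,\dots,g_k),\\
e&=h(g_1,g_1,g_3,g_3,g_4,\dots,g_k),\\
q&=h(g_1,g_2,g_3,g_3,g_4,\dots,g_k).
\end{aligned}
\end{equation}
By (N2) we have $p\in F_1$ and $q\in F_3$. In the following lemmata we renumber the indices freely.

\subsection{Windmills of the Obstruction}

A windmill on $A$ is \emph{binary} if $F$ meets exactly two of its blades.

\begin{lemma}\label{lem:sphere}
Let $\tau$ be a windmill on $A$ with hub $Z$.
\begin{enumerate}
\item No transversal lies in the union of $Z$ and one blade.
\item $F$ is disjoint from $Z$. If $Z\ne\emptyset$, then $\tau$ is binary.
\item If $\tau$ is binary, then each $F_i$ lies in one blade.
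\end{enumerate}
\end{lemma}
\begin{proof}
The entries of a transversal as in 1.\ would be pairwise related. Since they generate $A$, this would give $\tau=A\times A$.

For 2.\ we may assume that there is some $z\in Z$. We first show that a set $F_I$ that contains elements $x,y$ of different blades must meet $Z$. The elements $h(x,\dots,x,y,\dots,y)$ form a sequence in $F_I$ from $x$ to $y$. If none of them lies in $Z$, then two consecutive ones lie in different blades. Replace the argument in which they differ by $z$. The resulting value lies in $F_I$ by (N1). It is related to both, so it lies in $Z$.

Thus each $F_i$ meets $Z$ or lies in one blade. By 1.\ we may assume that $F_1\subseteq X$ and $F_2\subseteq Y$ for different blades $X,Y$. Let $I=\{i\mid F_i\subseteq X\}$ and $J=\{i\mid F_i\subseteq Y\}$. For $j\notin I$ the set $F_{\{1,j\}}$ contains $F_1\cup F_j$, and hence meets $Z$. So we can choose arguments as in (N2), for $i=1$, of which at most $|I|+1$ lie outside $Z$. Similarly, for $i=2$ we can choose arguments of which at most $|J|+1$ lie outside $Z$. Suppose that $|I|+|J|<k$. Then the two lists can be ordered so that in each of the $k+1$ positions at least one of them has an entry from $Z$. The two values of $h$ are then related by $\tau$, although one lies in $X$ and the other in $Y$. Hence $|I|+|J|=k$, that is, $F\subseteq X\cup Y$.

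For 3.\ let $X,Y$ be the blades that meet $F$, and suppose that $F_2$ meets both. By 1.\ we may assume that $F_1\subseteq X$ and $F_3\subseteq Y$. In~\eqref{eq:peq}, form $p$ with some $g_2\in Y$ and form $q$ with some $g_2\in X$, keeping the other $g_i$ fixed. Then $p$ and $q$ are related, but $p\in X$ and $q\in Y$, a contradiction.
\end{proof}

So every windmill partitions $F$ into at least two classes. For a binary windmill we call this partition its \emph{split}.

\begin{lemma}\label{lem:compare}
Let $\sigma$ be a binary windmill and let $Y$ be a blade of $\sigma$ that meets $F$.
\begin{enumerate}
\item If $A\setminus Y$ lies in a blade $B$ of a windmill $\tau$, then $F\cap B=F\setminus Y$.
\item If $Y'$ is a blade of a binary windmill $\sigma'$ and $Y\cup Y'=A$, then $\sigma$ and $\sigma'$ have the same split.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1.\ suppose that there is some $g_2\in F_2\cap B\cap Y$. By Lemma~\ref{lem:sphere} we may assume that $F_1$ lies in a blade $X\ne Y$ of $\sigma$, and that $F_3$ is disjoint from $B$ and hence contained in $Y$. These three indices are indeed distinct, because $X\subseteq B$. Extend $g_2$ to a transversal and consider~\eqref{eq:peq}. Since $g_2,g_3\in Y$ we have $(p,e)\in\sigma$. As $p\in X$, this gives $e\notin Y$, so $e\in B$. Since $g_1,g_2\in B$ we have $(e,q)\in\tau$. But $q\in F_3$ lies in a blade of $\tau$ other than $B$, a contradiction.

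Statement 2.\ follows by applying 1.\ with $\tau=\sigma'$ and $B=Y'$.
\end{proof}

\begin{lemma}\label{lem:crossing}
Let $\sigma$ be the windmill of a crossing with non-constant views, and let $w$ be one of these views.
\begin{enumerate}
\item If $w$ is binary, then $\sigma$ is binary and has the same split.
\item If $\sigma$ is binary and $w$ is not, then $\sigma$ has a blade $Y$ that meets $F$ such that $A\setminus Y$ is a blade of $w$.
\item If $\sigma$ is not binary, then the crossing is rigid.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $o$ and $\rho$ be the center and the radius of $w$, and let $\varphi$ be the midpoint map that defines $\sigma$. For $t$ in a blade of $w$, the point $\varphi(t)$ lies in the same branch at $o$ as $w(t)$, at distance $\rho\pm\frac12$ from $o$. For $t$ in the hub the distance is at most $\rho-\frac32$. Let $O$ be the set of those $t$ for which it is $\rho+\frac12$.

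Suppose first that $O$ is empty or meets at least two blades of $w$. Then $\varphi$ has center $o$. The blades of $\sigma$ are the blades of $w$ if $O$ is empty, and their nonempty intersections with $O$ otherwise. Since $F$ avoids both hubs, $\sigma$ and $w$ induce the same partition of $F$. If they are not binary, then both hubs are empty by Lemma~\ref{lem:sphere}, so $O=\emptyset$ or $O=A$. All values of the other view then have distance $\rho-1$ from $o$, or all have distance $\rho+1$. This distance is positive because that view is not constant. So the crossing is rigid.

Now suppose that $O$ is a nonempty subset of one blade $B$ of $w$, and let $Y$ be the union of the other blades. Let $o'$ be the midpoint of the edge from $o$ into the branch of $B$. The points of $\varphi(O)$ and of $\varphi(Y)$ have distance $\rho$ from $o'$, on opposite sides, and all other image points are closer. So $\sigma$ has exactly the blades $O$ and $Y$, and is binary. If $w$ is binary, both splits have the class $F\cap Y$. Otherwise the hub of $w$ is empty and $A\setminus Y=B$.
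\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nu}]
Call a windmill \emph{$i$-good} if $F\setminus F_i$ lies in one blade. A windmill that is both $1$-good and $2$-good would have all of $F$ in the blade that contains $F_3$. This contradicts Lemma~\ref{lem:sphere}, so it suffices to find such a windmill.

All elements of $F\setminus F_i$ agree on $V_i$. By Lemma~\ref{lem:trail} there is therefore a trail from a $1$-good view to a $2$-good view. Insert the windmill $\sigma_\ell$ of each crossing $r_\ell$ between its two views:
\[a_1,\ d_1,\ \sigma_1,\ a_2,\ d_2,\ \sigma_2,\ \dots,\ a_m,\ d_m.\]
A \emph{run} is a maximal interval of non-binary members of this sequence. By Lemmata~\ref{lem:sphere} and~\ref{lem:crossing}, a run begins and ends with a view, and its views form a calm interval of the trail. Let $\tau$ be a coarsest view of the run. If the run is preceded by a member $\sigma$, then $\sigma$ is binary and of one of two kinds.
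\begin{itemize}
\item[(A)] The run begins with an arrival. By Lemma~\ref{lem:crossing}, $\sigma$ has a blade $Y$ that meets $F$ such that $A\setminus Y$ lies in a blade $B$ of $\tau$. By Lemma~\ref{lem:compare} we have $F\cap B=F\setminus Y$.
\item[(B)] The run begins with a departure $d_\ell$, and $\sigma=a_\ell$. As $d_\ell$ divides $F$ into more classes than $a_\ell$, Lemma~\ref{lem:wider} shows that $d_\ell$ is wider than $a_\ell$ and is a star. By Lemma~\ref{lem:calm} it has the same blades as $\tau$. So every blade of $\tau$ that meets $F$ lies in a blade of $\sigma$.
\end{itemize}
Reversing the trail gives the same two kinds for a member $\sigma'$ that follows the run; we write $Y'$ and $B'$ for the corresponding blades. By the first part of Lemma~\ref{lem:calm}, $\sigma$ and $\sigma'$ are not both of kind (B).

We claim that all binary members of the sequence have the same split. For consecutive members this follows from Lemmata~\ref{lem:wider} and~\ref{lem:crossing}. So let $\sigma$ and $\sigma'$ enclose a run, and suppose first that both are of kind (A). If $B=B'$, then $F\setminus Y=F\setminus Y'$. If $B\ne B'$, then $Y\cup Y'=A$ and Lemma~\ref{lem:compare} applies. In the remaining case we may assume that $\sigma$ is of kind (B) and $\sigma'$ of kind (A). Then $A\setminus Y'$ lies in $B'$, hence in a blade of $\sigma$, and Lemma~\ref{lem:compare} applies again. This proves the claim.

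Next, if $\tau$ is $i$-good, then so is a member $\sigma$ next to the run. This is clear for kind (B). For kind (A), the set $F\setminus F_i$ is contained in $B$ or disjoint from $B$. Accordingly, it lies in the class $F\setminus Y$ or in the class $F\cap Y$ of the split of $\sigma$.

If the sequence has no binary member, then it is a single run, and its coarsest view is $1$-good and $2$-good. Otherwise the first binary member is $1$-good: either it is $a_1$, or it follows a run that contains $a_1$ and whose coarsest view is therefore $1$-good. Likewise, the last binary member is $2$-good. The two have the same split, so both are $1$-good and $2$-good.
\end{proof}

\section{Hagemann-Mitschke Chains}
\label{sect:hm}

\begin{theorem}\label{thm:hm}
Let $\T$ be a tree whose polymorphisms contain a Hagemann-Mitschke chain.
\begin{enumerate}
\item For every $c\in T$ there is an idempotent binary polymorphism $b_c$ that preserves each level and satisfies $b_c(c,x)=b_c(x,c)=c$ for all $x$ on the level of $c$.
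\item $\T$ has a majority polymorphism.
\item $\Csp(\T)$ is solved by the arc-consistency procedure, i.e., $\T$ has tree duality.
\end{enumerate}
\end{theorem}

Throughout this section $\T$ has such a chain $p_1,\dots,p_n$. We use it only through the following classical fact~\cite{HM}.

\begin{lemma}\label{lem:cycle}
Let $\to$ be a reflexive compatible relation on a subuniverse. If $t\to t'$, then there is a directed path from $t'$ to $t$.
\end{lemma}
\begin{proof}
We have $t'=p_1(t',t,t)\to p_1(t',t',t)=p_2(t',t,t)\to\dots\to p_n(t',t',t)=t$.
\end{proof}

\subsection{Approaching a Root}

Fix $c\in T$, and let $\G$ and $A$ be as in Section~\ref{sect:views}. We look for a homomorphism that takes the value $c$ wherever some element of $A$ does. For the induction we ask in addition that it is as close to $c$ as possible in every view.

In a coarse tree, let $R$ be the set of nodes that contain $c$. It consists of one node or of two adjacent nodes. Put $\delta(N)=\dist(N,R)$. The \emph{goals} of $A$ are the following sets:
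\begin{itemize}
\item for every view $w$, the set $M_w$ of all $t\in A$ for which $\delta(w(t))$ is minimal;
\item for every vertex $v$ with $c\in A(v)$, the set $M_v=\{t\in A\mid t(v)=c\}$.
\end{itemize}
The goal $M_v$ is \emph{located} at $v$, and $M_w$ is located where $w$ is. A goal is \emph{proper} if it differs from $A$. A view $w$ is \emph{flat} if $M_w=A$.

For nodes on one side of the bipartition, the condition $\delta\le m$ describes a ball around a single node of $R$. (If there are two, take the one whose distances to that side have the parity of $m$.) So by Lemma~\ref{lem:action}, if $w$ is located at $v$, then $\{t\in A\mid\delta(w(t))\le m\}$ has the form
\begin{equation}\label{eq:subbox}
\{t\in A\mid t(v)\in L\}\quad\text{for a subuniverse }L\subseteq T.
\end{equation}
In particular, all goals have this form. So do the blades of a view with empty hub.

\begin{lemma}\label{lem:goalstate}
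Let $w,w'$ be non-constant views with the same state, where $w'$ is wider. If $w'$ is not flat, then $M_w=M_{w'}$.
\end{lemma}
\begin{proof}
Let the views be low, with scales $[i,j]$ and $[i',j]$ where $i'<i$. By Lemma~\ref{lem:wider} their values are neighbors of one node $U$ of $\HH_{i'j}$. All neighbors of $U$ have $\delta=\delta(U)+1$, except for at most one with a smaller value. So $M_{w'}$ is the fiber of a single node $D$. Let $D'$ be another value of $w$. We must show that $\delta(D)<\delta(D')$ holds in $\HH_{ij}$, too. This is clear if $c\in D$.

Otherwise $D$ separates $D'$ from $R$ in $\HH_{i'j}$. So a path in $\T$ from a point of $D'$ to $c$ is not covered by the nodes of $\HH_{i'j}$ other than $D$. It therefore contains a point of $D$ of level at most $i'$. In $\HH_{ij}$ this point also lies in no node other than $D$. The nodes on the shortest path from $D'$ to $R$ in $\HH_{ij}$ have a connected union that contains $D'$ and $c$, and hence this point. So $D$ is one of them.
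\end{proof}

\begin{lemma}\label{lem:goalcrossing}
Every flat non-constant view has an empty hub. Moreover, the following holds for the views $w,w'$ of a crossing, if both are non-constant.
\begin{enumerate}
\item If both are flat, then the crossing is rigid.
\item If $w$ is flat, then $M_{w'}$ meets every blade of $w$.
\item $M_w\cap M_{w'}\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be flat and non-constant. By parity, all its values are closest to the same node $N\in R$. Let $o$ be the last common node of the paths from $N$ to these values. The values have a common distance $\rho\ge1$ from $o$ and lie in at least two branches. So $o$ is the center of $w$ and the hub is empty.

Let $S$ be the set of those $t$ for which $w'(t)$ is closer to $o$ than $w(t)$. Then $\delta(w'(t))=\delta(w(t))-1$ for $t\in S$, and $\delta(w'(t))=\delta(w(t))+1$ otherwise. If $w'$ is flat, then $S=\emptyset$ or $S=A$, which proves 1.\ and 2.\ in this case. If $w'$ is not flat, then $M_{w'}=S\ne\emptyset$. Define $t\to t'$ by $\dist(w(t),w'(t'))\le2\rho-1$. This relation is reflexive, and it is compatible by Lemma~\ref{lem:action}. Suppose that a blade $B$ of $w$ is disjoint from $S$. Then there are arrows from $B$ to $S$. No arrow enters $B$, because the distance in question is $2\rho+1$ for $t\notin B$ and $t'\in B$. This contradicts Lemma~\ref{lem:cycle} and proves 2.

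For 3.\ suppose that the goals are disjoint, and let $\alpha$ and $\alpha'$ be the minima of $\delta\circ w$ and $\delta\circ w'$. For $t\in M_w$ we have $\alpha'+1\le\delta(w'(t))\le\alpha+1$. By symmetry, $\alpha=\alpha'$. The two minima are attained on different sides of the bipartition. So $R$ is an edge, and for $t\in M_w$ and $t'\in M_{w'}$ this edge separates $w(t)$ and $w'(t)$ from $w(t')$ and $w'(t')$. Hence
\[\dist(w(t),w'(t'))=2\alpha+1\quad\text{and}\quad\dist(w(t'),w'(t))=2\alpha+3.\]
Adjacent nodes outside $R$ have different values of $\delta$. So $M_w\cup M_{w'}$ is the set on which both $\delta\circ w$ and $\delta\circ w'$ are at most $\alpha+1$, and is a subuniverse. On it, the reflexive compatible relation $\dist(w(t),w'(t'))\le2\alpha+1$ has arrows from $M_w$ to $M_{w'}$ and none back. This contradicts Lemma~\ref{lem:cycle}.
\end{proof}

We call $A$ a \emph{box} if it contains every homomorphism $t\colon\G\to\T$ with $t(v)\in A(v)$ for all $v$. A nonempty subset of a box of the form~\eqref{eq:subbox} is again a box.

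\begin{lemma}\label{lem:box}
Every box has an element that lies in all its goals.
\end{lemma}
\begin{proof}
We use induction on the size of the box $A$. Let $B\subsetneq A$ be a box. Every crossing for $A$ is a crossing for $B$, and if $B$ meets a goal $M$ of $A$, then $B\cap M$ is a goal of $B$. By induction:
\begin{itemize}
\item[$(*)$] Every box $B\subsetneq A$ has an element that lies in all goals of $A$ that meet $B$.
\end{itemize}
Proper goals are such boxes. Hence, having a common element is a transitive relation on the proper goals. Every proper goal is located in a region. We claim that any two proper goals located in the same region $\Omega$ intersect.

\emph{Goals of views.} Views with proper goals are non-constant. By Lemma~\ref{lem:trail} and transitivity, it suffices to consider the goals $M,M'$ of two non-flat members of a trail that have only flat members between them. If the two members are consecutive, then $M$ and $M'$ intersect by Lemmata~\ref{lem:goalstate} and~\ref{lem:goalcrossing}. Otherwise the members between them form a calm interval, by Lemma~\ref{lem:goalcrossing}. The earlier goal $M$ is of one of two kinds.
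\begin{itemize}
\item[(A)] The interval begins with an arrival. Then $M$ meets all its blades, by Lemma~\ref{lem:goalcrossing}.
\item[(B)] The interval begins with a departure $d_\ell$. This view is flat and $a_\ell$ is not, so by Lemma~\ref{lem:goalstate} it is the wider of the two. Thus $d_\ell$ is a star, and $M$ is a union of its blades.
\end{itemize}
The same applies to $M'$ and the reversed trail. If both goals are of kind (A), then a blade of the coarsest view of the interval meets both, and they intersect by $(*)$. Otherwise we may assume that $M$ is of kind (B). By Lemma~\ref{lem:calm}, $M'$ is then of kind (A), and $M$ contains a blade of the last view of the interval. This blade meets $M'$.

\emph{Goals of vertices.} Let $v\in\Omega$ with $c\in A(v)$. If $\Omega$ is tight, take a view $w$ as in the second part of Lemma~\ref{lem:trail}. Then $M_w$ is the fiber of the value of $w$ that contains $c$. It is a proper goal located in $\Omega$ that contains $M_v$, and the claim follows by transitivity.

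If $\Omega$ is not tight, let $[i,j]$ be its range, let $C$ be the component of $c$ in $\T[i,j]$, and put $B=\{t\in A\mid t(\Omega)\subseteq C\}$. Then $B\ne A$, and $B$ contains the goals of all vertices of $\Omega$. It is a box: if $i=j$, then $B=M_v$, and otherwise $B$ is given by the condition that a lowest vertex of $\Omega$ is mapped into $C^-$. Let $w$ be a view located in $\Omega$, say a low view of scale $[i',j']$. Then $i\le i'$. We have $j'>j$, since $\Omega$ would be tight otherwise. So for $t\in B$ the node $w(t)$ contains $C$, and $B\subseteq M_w$. Thus $B$ meets all goals located in $\Omega$, and the claim follows from $(*)$.

Finally, for each region $\Omega$ choose $t_\Omega\in A$ in all goals located in $\Omega$. If one of these goals is proper, this is possible by the claim and by $(*)$ applied to that goal; otherwise any element will do. Let $t$ agree with $t_\Omega$ on each region $\Omega$, and let it take the unique value in $A(v)$ at every other vertex $v$. On both ends of any edge, $t$ agrees with a single element of $A$. So $t$ is a homomorphism, it lies in the box $A$, and by~\eqref{eq:subbox} it lies in all goals.
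\end{proof}

\subsection{Constructing the Polymorphisms}

\begin{proof}[Proof of Theorem~\ref{thm:hm}]
For 1.\ we define $b_c$ separately on each component $\G$ of $\T^2$. Suppose that $\G$ contains vertices $(c,x)$ and $(y,c)$ with $x$ and $y$ on the level of $c$. Then the two projections $\pi_1,\pi_2\colon\G\to\T$ induce the same level function on $\G$, and both their images contain $c$. Also, $\G$ has an edge, since $(c,c)$ is not isolated. By Corollary~\ref{cor:levels} all elements of $A_0=\Sg(\pi_1,\pi_2)$ preserve levels. The homomorphisms $t$ with $t(v)\in A_0(v)$ for all $v$ form a box. Let $b_c$ on $\G$ be the element provided by Lemma~\ref{lem:box}. It takes the value $c$ wherever $\pi_1$ or $\pi_2$ does, and it maps each pair $(z,z)$ to $z$. On every other component, one of the two projections has the required properties.

For 2.\ we modify the median, which is the usual source of majority operations on undirected trees~\cite{BDS}. Let $x,y,z$ lie on one level, and let $c$ be their median, i.e., the common vertex of the three paths between them. Put
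\[m(x,y,z)=b_c(x,b_c(y,z)).\]
If $c\in\{x,y,z\}$, then $m(x,y,z)=c$. If $x,y,z$ do not lie on one level, put $m(x,y,z)=y$ in case $\lvl(y)=\lvl(z)$, and $m(x,y,z)=x$ otherwise. Then $m$ is a majority operation.

Consider an edge from $(x,y,z)$ to $(x',y',z')$ in $\T^3$. If $x,y,z$ do not lie on one level, then $m$ selects the same coordinate at both ends. Otherwise let $c$ and $c'$ be the two medians. If $c=c'$, then $m$ preserves the edge because $b_c$ is a polymorphism. So let $c\ne c'$. Then $c\in\{x,y,z\}$, since otherwise $x,y,z$ would lie in three different branches at $c$, which forces $c'=c$. Likewise, $c'\in\{x',y',z'\}$. So the two values of $m$ are $c$ and $c'$, and $\lvl(c')=\lvl(c)+1$. Suppose that some vertex $s$ lies strictly between them. At least two of $x,y,z$ lie in the branch at $s$ that contains $c$, and at least two of $x',y',z'$ lie in the branch that contains $c'$. Then some coordinate changes its branch along a single edge, which is impossible. Hence $(c,c')$ is an edge.

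For 3.\ let $\G$ be a digraph that the arc-consistency procedure does not reject. So there are nonempty lists $L(v)\subseteq T$ such that for each edge $(u,v)$ of $\G$, every element of $L(u)$ has an out-neighbor in $L(v)$ and every element of $L(v)$ has an in-neighbor in $L(u)$. This property persists if we keep only the lowest vertices of each list, and also if we then close the lists under all operations $b_c$. Among the families of nonempty arc-consistent lists, each contained in one level and closed under all $b_c$, choose a minimal one. It suffices to show that its lists are singletons, since they then define a homomorphism.

Suppose that $|L(v)|\ge2$ and $c\in L(v)$. Replace $L(v)$ by $\{c\}$ and run the procedure again. The lists stay closed under the operations from 1., so by minimality it rejects. Unfolding the rejection gives, as usual~\cite{FV}, a tree $\mathbb S$ and a homomorphism $g\colon\mathbb S\to\G$ with the following property: no homomorphism $t\colon\mathbb S\to\T$ with $t(s)\in L(g(s))$ for all $s$ takes the value $c$ on all of $g^{-1}(v)$. Here $L$ denotes the lists before the replacement. These are arc-consistent and $\mathbb S$ is a tree, so such homomorphisms exist, and we can prescribe the value $c$ at any single vertex of $g^{-1}(v)$. Combining them with $b_c$ gives one with the value $c$ at all these vertices, a contradiction.
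\end{proof}

\begin{remark}
Theorems~\ref{thm:nu} and~\ref{thm:hm} also hold for trees that are expanded by arbitrary unary relations. To see this, define subuniverses by means of the idempotent polymorphisms of the expansion. The proofs do not change, and each operation that we construct maps a tuple into the subuniverse generated by its entries.
\end{remark}

\section{Consequences}
\label{sect:cons}

For the definitions of J\'onsson, Kearnes-Kiss, and Noname chains we refer to~\cite[Section~6]{BBSW}.

\begin{corollary}\label{cor:jonsson}
For a tree $\T$ the following are equivalent.
\begin{enumerate}
\item The polymorphisms of $\T$ contain a J\'onsson chain.
\item $\T$ has a near-unanimity polymorphism.
\item $\T$ has a majority polymorphism.
\end{enumerate}
\end{corollary}
\begin{proof}
Barto~\cite{Barto} proved that 1.\ implies 2.\ for all finite structures with a finite relational signature. Theorem~\ref{thm:nu} shows that 2.\ implies 3., and a majority operation is itself a J\'onsson chain.
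\end{proof}

\begin{corollary}\label{cor:L}
For a core tree $\T$ the following are equivalent.
\begin{enumerate}
\item The polymorphisms of $\T$ contain a Hagemann-Mitschke chain.
\item $\Csp(\T)$ is solved by linear symmetric Datalog.
\item The polymorphisms of $\T$ contain a Noname chain.
\end{enumerate}
If these conditions hold, then $\Csp(\T)$ is in L, and otherwise it is NL-hard. Since the core of a tree is a tree, the CSP of every tree is in L or NL-hard.
\end{corollary}
\begin{proof}
Assume 1. By Theorem~\ref{thm:hm} there is a majority polymorphism, so $\Csp(\T)$ is solved by linear Datalog~\cite{DK}. Kazda~\cite{KazdaP} showed that linear Datalog and a Hagemann-Mitschke chain together imply 2., and 2.\ implies containment in L~\cite{ELT}. The implications from 2.\ to 3.\ and from 3.\ to 1., and NL-hardness in the absence of 1., hold for all finite core digraphs~\cite{LT,HMcK}.
\end{proof}

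The trees computed in~\cite[Section~7]{BBSW} mark the limits of these collapses. Trees B1--B5 have a majority polymorphism and tree duality but no Hagemann-Mitschke chain. So the last two conclusions of Theorem~\ref{thm:hm} do not imply its hypothesis. Tree~C has a majority polymorphism but no tree duality, so tree duality cannot be added to the conclusion of Theorem~\ref{thm:nu}. Tree~D has a Kearnes-Kiss chain and tree duality but no majority polymorphism. So Kearnes-Kiss chains cannot replace J\'onsson chains in Corollary~\ref{cor:jonsson}.

\section{Open Problems and Future Work}
\label{sect:open}

Tree~D, the smallest core tree without a majority polymorphism, has neither a J\'onsson chain nor a Hagemann-Mitschke chain. A positive answer to the following question would therefore give a common reason for both of our majority results in the case of cores.

\begin{question}
Does every core tree without a majority polymorphism pp-construct Tree~D?
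\end{question}

Our proofs give no bound on the length of a Hagemann-Mitschke chain. For core trees with up to 20 vertices, the chains found in~\cite{BBSW} can all be chosen of length at most 16.

\begin{question}
If the polymorphisms of a tree with $n$ vertices contain a Hagemann-Mitschke chain, do they contain one of length at most $n$?
\end{question}

Finally, it would be interesting to know how quickly the collapse disappears when cycles are allowed.

\begin{question}
Consider the connected digraphs with $n$ vertices and at most $n-1+r$ edges that have a near-unanimity polymorphism. Is its least arity bounded by a function of $r$ alone? By Theorem~\ref{thm:nu} the bound for $r=0$ is three.
\end{question}

\end{document}
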